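# Finite-sample Concentration and Calibration Guarantees with Averaged Conditional Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration guarantees for segmentation require a concentration inequality for dependent pixel labels. Viti and Holler (2026) gave such an inequality for the mean of a binary field. Its variance term takes the worst case over all pasts twice, once for the conditional variance and once for the coupling matrix. We determine which of these suprema can be removed. With no additional assumption, the worst conditional variance can be replaced by its expectation, with the same leading constant and a correction linear in the deviation. The resulting bound is never weaker than theirs, can give a confidence radius smaller by an arbitrarily large factor, and covers all Hamming-Lipschitz functions on any finite alphabet. We prove that the correction has the optimal worst-case order, that a companion bound with marginal variances has the exact optimal exponent, and that the coupling matrix cannot be averaged in the same way. As an application, we obtain calibration guarantees for multi-class segmentation.

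## 1 Introduction

Histogram binning recalibrates a predictor by replacing each score with the label frequency observed in its bin. For independent samples, Gupta et al. (2020) and Gupta and Ramdas (2021) proved finite-sample guarantees for this procedure. In segmentation the samples are pixels, and the guarantee must account for their dependence.

A general tool for this purpose is the coupling matrix $\bar D$ of Chazottes et al. (2007), which records how much a change at one site can affect each later site. Related Gaussian bounds appear in Kontorovich and Ramanan (2008), Paulin (2015) and Kontorovich and Raginsky (2017). These bounded-difference inequalities do not benefit from a small variance. For $g=n^{-1}\sum_i\sigma_i$ with binary $\sigma_i$, Viti and Holler (2026, Theorem 2.2) obtained the variance-dependent bound

$$
\mathbb P(|g-\mathbb Eg|\ge\varepsilon)\le 2\exp\Big(-\frac{S}{c^2}\,\eta\Big(\frac{c\varepsilon}{S}\Big)\Big),\qquad \eta(x)=1+x-\sqrt{1+2x}. \tag{1}
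$$

Here $R_i$ is the $i$-th row sum of $\bar D$, $R=\max_iR_i$, $c=R/(3n)$, and

$$
S=\frac1{n^2}\sum_i\bar q_iR_i^2,\qquad \bar q_i=\sup_{\sigma_{<i}}\operatorname{Var}(\sigma_i\mid\sigma_{<i}).
$$

If a single past, however unlikely, makes $\sigma_i$ a fair coin, then $\bar q_i=1/4$ and the benefit at that site is lost. In a segmentation mask, a past that places the pixel on an object boundary can have this effect. Viti and Holler list the two suprema, the binary alphabet and a conditional independence assumption among the limitations of their analysis.

Averaged variance terms are known under other hypotheses. Freedman's (1975) inequality involves the random sum of the conditional variances, which must then be controlled separately. Ollivier (2009) and Joulin and Ollivier (2010, Theorem 5) use an averaged local variance for positively curved Markov chains, assuming that it has a Lipschitz majorant. Samson (2000) proves Bernstein-type bounds using square roots of total-variation mixing coefficients. Kaufman et al. (2022) and Adamczak and Kavvadias (2025) bound linear functions in terms of marginal probabilities, up to absolute constants. Their hypothesis of $\ell_\infty$-independence controls influences after conditioning on arbitrary sets of sites. We know of no earlier result that replaces $\bar q_i$ by the expected conditional variance using the coupling matrix alone.

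**Our contribution.** Let $S_{\rm av}$ and $S_{\rm mar}$ be defined like $S$, with $\bar q_i$ replaced by $\mathbb E\operatorname{Var}(\sigma_i\mid\sigma_{<i})$ and by $\operatorname{Var}(\sigma_i)$, respectively. We prove that (1), and its stronger Bennett form, hold with $S$ replaced by

$$
\min\Big\{S,\ \ S_{\rm av}+\frac{\kappa\varepsilon}{n},\ \ S_{\rm mar}+\frac{R(R-1)\varepsilon}{n}\Big\}.
$$

The constant $\kappa$ is an explicit function of $\bar D$. For binary fields it is at most $\frac12R^2\log(en)$, and it is bounded in $n$ under stretched-exponential decay. The main step is to show that the sum of the conditional variances is itself stable under coupling, although a single conditional variance can be very sensitive to the past. We also prove three lower bounds:

- The exponent given by the third term is exactly optimal.
- The order $R^2\log n$ in the second term is necessary in general.
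- Averaging the coupling matrix would force a coefficient of order at least $\sqrt n$ in place of $\kappa$.

Section 2 states the inequality and the lower bounds. Section 3 derives the calibration guarantees, and Section 4 discusses how to evaluate the new variance term. Proofs are in Appendix A.

## 2 Concentration Inequality with Averaged Variances

Let $A$ be a set of size $k\ge2$, let $\sigma$ be a random element of $A^n$, and let $\mathcal F_i$ be generated by $\sigma_1,\dots,\sigma_i$. Maxima over pasts include only pasts of positive probability, and an empty maximum is zero. Logarithms are natural.

### 2.1 Finite alphabet

For a probability vector $p$ on $A$, put $q(p)=\frac12(1-\|p\|_2^2)$. When $k=2$, this is the Bernoulli variance. Define

$$
p_i=\operatorname{Law}(\sigma_i\mid\mathcal F_{i-1}),\qquad \mu_i=\operatorname{Law}(\sigma_i),\qquad q_i=q(p_i),\qquad \bar q_i=\max_{\sigma_{<i}}q_i .
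$$

Call $(u,a,a')\in A^{i-1}\times A\times A$ *admissible* if $a\ne a'$ and both prefixes $ua$ and $ua'$ have positive probability. For a function $f$ of $\sigma$, set

$$
\Delta_i(f)=\max_{(u,a,a')\text{ admissible}}\big|\mathbb E[f\mid ua]-\mathbb E[f\mid ua']\big| .
$$

Let $\phi(x)=e^x-x-1$ and $\zeta(x)=(1+x)\log(1+x)-x$. For $t>0$, the Bennett exponent is

$$
I_R(w,t)=\sup_{\theta\ge0}\Big\{\theta t-\frac{w\,\phi(\theta R)}{R^2}\Big\}=\frac{w}{R^2}\,\zeta\Big(\frac{Rt}{w}\Big),
$$

with $I_R(0,t)=\infty$. It is nonincreasing in $w$ and in $R$.

The first lemma replaces a random variance by its mean, provided that its own martingale increments are controlled. The principle is that of Ollivier (2009) and Joulin and Ollivier (2010). The version below loses no constant.

**Lemma 2.1 (Averaging the variance).** *Let $0<R_i\le R$ and $\gamma\ge0$. Suppose that functions $G,U$ of $\sigma$ satisfy*

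$$
U\ge\sum_iR_i^2q_i\ \text{ a.s.},\qquad \Delta_i(G)\le R_i,\qquad \Delta_i(U)\le\gamma R_i\quad(1\le i\le n).
$$

*Then, for every $t>0$,*

$$
\mathbb P(G-\mathbb EG\ge t)\le\exp\big(-I_R(\mathbb EU+\gamma t,\ t)\big).
$$

### 2.2 The coupling matrix and the total conditional variance

For each $i$ and each admissible triple, fix a coupling $(X,X')$ of $\mathbb P(\cdot\mid ua)$ and $\mathbb P(\cdot\mid ua')$. For $j>i$, put

$$
D^{u,a,a'}_{ij}=\mathbb P(X_j\ne X'_j),\qquad \bar D_{ij}=\max_{u,a,a'}D^{u,a,a'}_{ij}.
$$

Set $\bar D_{ii}=1$, $R_i=\sum_{j\ge i}\bar D_{ij}$ and $R=\max_iR_i$. Any couplings may be used, including the maximal couplings of Viti and Holler.

We want to apply Lemma 2.1 to $U=\sum_iR_i^2q_i$. Write $\operatorname{Ent}$ for Shannon entropy, and define

$$
F(d)=\begin{cases}-d\log d-(1-d)\log(1-d)+d\log(k-1),&0\le d\le1-1/k,\\ \log k,&1-1/k<d\le1.\end{cases}
$$

By Fano's inequality, $\operatorname{Ent}(Z)\le F(d)$ whenever $Z$ takes values in $\mathbb Z/k\mathbb Z$ and $\mathbb P(Z\ne0)\le d$.

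**Lemma 2.2 (Stability of the total conditional variance).** *Fix weights $w_1,\dots,w_m\in[0,w]$. For a random element $X$ of $A^m$, let*

$$
\mathcal Q(X)=\sum_{j=1}^m w_j\,\mathbb E\,q\big(\operatorname{Law}(X_j\mid X_{<j})\big).
$$

*If $X$ and $X'$ can be coupled so that $\mathbb P(X_j\ne X_j')\le d_j$ for all $j$, then*

$$
|\mathcal Q(X)-\mathcal Q(X')|\le\frac w2\sum_{j=1}^mF(d_j).
$$

The coupling need not respect the order of the sites. The proof combines two classical ideas. One is the Fano argument for continuity of entropy in Ornstein's distance (see Polyanskiy and Wu, 2016). The other is to bound excess prediction risk by mutual information (see Merhav and Feder, 1998; Xu and Raginsky, 2022).

Lemma 2.2 leads to the constant

$$
\kappa=\frac{R^2}{2}\max_i\frac1{R_i}\sum_{j>i}F(\bar D_{ij}).
$$

We show in Appendix A.3 that

$$
\kappa\le\frac{R^2}{2}\log\big(e(k-1)W\big),\qquad W:=\max_i\Big(\frac1{R_i}\sum_{j\ge i}\bar D_{ij}^{1/2}\Big)^2\le n. \tag{2}
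$$

A field on a finite subset of $\mathbb Z^2$ is covered by enumerating its sites. If $\bar D_{xy}$ is bounded by a fixed stretched exponential in $\|x-y\|$, as in the model fitted by Viti and Holler, then $R$, $W$ and $\kappa$ are bounded independently of $n$.

### 2.3 Main Theorem

Define

$$
S=\frac1{n^2}\sum_i\bar q_iR_i^2,\qquad S_{\rm av}=\frac1{n^2}\sum_i\mathbb E[q_i]R_i^2,\qquad S_{\rm mar}=\frac1{n^2}\sum_iq(\mu_i)R_i^2 .
$$

Clearly $S_{\rm av}\le S$, and concavity of $q$ gives $S_{\rm av}\le S_{\rm mar}$.

**Theorem 2.3 (Concentration with averaged variances).** *Let $\sigma$ have any law on $A^n$. Suppose that $g:A^n\to\mathbb R$ changes by at most $1/n$ when one coordinate is changed. For $\varepsilon>0$, put*

$$
S_\varepsilon=\min\Big\{S,\ \ S_{\rm av}+\frac{\kappa\varepsilon}{n},\ \ S_{\rm mar}+\frac{R(R-1)\varepsilon}{n}\Big\},\qquad c=\frac R{3n}.
$$

*Then*

$$
\boxed{\ \mathbb P(g-\mathbb Eg\ge\varepsilon)\le\exp\big(-I_R(n^2S_\varepsilon,\,n\varepsilon)\big)\le\exp\Big(-\frac{S_\varepsilon}{c^2}\,\eta\Big(\frac{c\varepsilon}{S_\varepsilon}\Big)\Big)\ } \tag{3}
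$$

*Both bounds are read as zero if $S_\varepsilon=0$. The same bounds hold for the lower tail.*

Since $S_\varepsilon\le S$, the theorem contains (1). Inverting (3) shows that, for $\ell>0$, each tail has probability at most $e^{-\ell}$ at the radius

$$
\varepsilon(\ell)=\min\Big\{\sqrt{2S\ell}+\frac{R\ell}{3n},\ \ \sqrt{2S_{\rm av}\ell}+\frac{2(\kappa+R/3)\ell}{n},\ \ \sqrt{2S_{\rm mar}\ell}+\frac{2R^2\ell}{n}\Big\}. \tag{4}
$$

The first entry is exactly the radius given by (1).

**Remark.** Suppose that $g$ is a sum of single-site functions. Then the first and third terms of $S_\varepsilon$ require no joint coupling. Their proofs work for any numbers

$$
R_i\ge1+\max_{u,a,a'}\sum_{j>i}\big\|\operatorname{Law}(\sigma_j\mid ua)-\operatorname{Law}(\sigma_j\mid ua')\big\|_{\rm TV}.
$$

These single-site distances are the quantities that Viti and Holler estimate numerically. The proof for the second term does use a joint coupling.

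### 2.4 Optimality

In this subsection $A=\{0,1\}$, $G=\sum_i\sigma_i$ and $g=G/n$, which is the setting of (1). A *process* means a law together with a choice of couplings. The statements remain true if the couplings must be maximal (Appendix A.7).

The leading term $S_{\rm av}$ can equal the true variance. Consider a two-state Markov chain with positive transition probabilities and second eigenvalue $\rho\ge0$. The monotone coupling gives $\bar D_{ij}=\rho^{j-i}$. The $i$-th Doob increment of $G$ is $R_i(\sigma_i-\mathbb E[\sigma_i\mid\mathcal F_{i-1}])$, so $\operatorname{Var}(g)=S_{\rm av}$.

The next two theorems concern the correction terms.

**Theorem 2.4 (Exact exponent for marginal variances).** *Fix $R_*>1$ and $v,t>0$. Let $P_s$ be the supremum of $\mathbb P(G-\mathbb EG\ge st)$ over all processes, of any length $n$, with $R\le R_*$ and $n^2S_{\rm mar}\le sv$. Then*

$$
\lim_{s\to\infty}\frac1s\log P_s=-I_{R_*}\big(v+R_*(R_*-1)t,\ t\big).
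$$

Thus the Bennett exponent in (3), including the coefficient $R(R-1)$, is attained at every ratio $t/v$.

For the second term, consider inequalities of the form

$$
\mathbb P(g-\mathbb Eg\ge\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2}{KS_{\rm av}+\gamma\varepsilon/n}\Big)\qquad\text{for all }\varepsilon>0. \tag{5}
$$

By (2), (3) and $\eta(x)\ge x^2/(2+2x)$, this always holds with $K=2$ and $\gamma=R^2\log(en)+2R/3$.

To formulate an averaged coupling matrix, let $R_i^\sigma=1+\sum_{j>i}D_{ij}^{\sigma_{<i},0,1}$. Set $R_i^\sigma=1$ if $\sigma_{<i}$ determines $\sigma_i$.

**Theorem 2.5 (The cost of averaging).** *There is an absolute constant $c_0>0$ such that the following hold for every $K\ge1$.*

*(a) There is $R_0(K)$ such that, for all $R_*\ge R_0(K)$ and $n\ge R_*^6$, some process of length $n$ with $R\le R_*$ violates (5) with*

$$
\gamma=c_0K^{-1/2}R_*^2\log n .
$$

*(b) Replace $S_{\rm av}$ in (5) by $n^{-2}\sum_i\mathbb E[(R_i^\sigma)^2]$. There is $R_1(K)$ such that, for all sufficiently large even $n$, some process of length $n$ with $R\le R_1(K)$ violates the resulting inequality with $\gamma=\sqrt n/17$.*

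Part (a) shows that (2) has the right worst-case order in both $R$ and $n$, even if one gives up the sharp leading constant. Part (b) applies all the more to the smaller quantity $n^{-2}\sum_i\mathbb E[q_i(R_i^\sigma)^2]$. It shows that averaging the coupling matrix requires a correction that is no longer negligible at the central-limit scale.

## 3 Calibration Guarantees

### 3.1 Binning scheme and calibrator

Let $\Omega$ be a finite pixel grid and $A$ a set of $k$ classes. The calibration set $\mathcal D$ consists of $N$ independent copies $(X^{(i)},Y^{(i)})$ of an image and its mask. Let $(X,Y)$ be a further independent copy, and let $x_*$ be an independent uniform pixel.

Fix a partition of the predictor's output space into $B$ bins, chosen independently of $\mathcal D$. Let $\Omega_b(X)$ be the set of pixels assigned to bin $b$, and call $\mathcal P(X)=(\Omega_b(X))_{b\le B}$ the *bin pattern*. We discard bins that are almost surely empty. The target in bin $b$ is

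$$
\pi_b=\operatorname{Law}\big(Y_{x_*}\mid x_*\in\Omega_b(X)\big).
$$

Let $N_b$ be the number of calibration pixels in bin $b$, and let $\hat\pi_b$ be their empirical label distribution, chosen arbitrarily if $N_b=0$. The calibrated predictor is $h(X)_x=\hat\pi_b$ for $x\in\Omega_b(X)$.

### 3.2 Calibration theorem

Viti and Holler assume that, given a pixel's bin, its label is independent of the rest of the bin pattern and has a law that does not depend on its position. We measure the failure of these assumptions by

$$
d_b=\max_{C\subseteq A}\ \max_{\mathcal P}\ \Big|\sum_{x\in\Omega_b}\big(\mathbb P(Y_x\in C\mid\mathcal P(X)=\mathcal P)-\pi_b(C)\big)\Big|,
$$

where $\mathcal P=(\Omega_b)_{b\le B}$ ranges over patterns of positive probability. Under their assumptions, $d_b=0$.

Conditionally on the calibration bin patterns, the labels in bin $b$ form a process of length $N_b$. Let $\varepsilon_b(\ell)$ be its radius (4). Distinct images remain independent under this conditioning, so the coupling matrix can be taken block diagonal. In that case $W\le|\Omega|$ in (2).

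**Theorem 3.1 (Multi-class calibration).** *Let $\alpha\in(0,1)$ and $\ell=\log\big(B(2^k-2)/\alpha\big)$. Put*

$$
e_b=\varepsilon_b(\ell)+\frac{d_b\sqrt{2N\ell}}{N_b},
$$

*with $e_b=1$ if $N_b=0$. With probability at least $1-2\alpha$, we have $\|\hat\pi_b-\pi_b\|_{\rm TV}\le e_b$ for every $b$, and*

$$
\big\|\operatorname{Law}\big(Y_{x_*}\mid h(X)_{x_*}=r,\ \mathcal D\big)-r\big\|_{\rm TV}\le\max_be_b\qquad\text{for every }r\in\{\hat\pi_1,\dots,\hat\pi_B\}.
$$

*If every $d_b$ is zero, the probability is at least $1-\alpha$.*

For $k=2$ and $d_b=0$, each $e_b$ is at most the radius obtained from (1) at level $\alpha/B$.

## 4 Estimation of the Variance Term

Rare pasts can determine $\bar q_i$, so a maximum over sampled pasts may underestimate it. In contrast, $\mathbb Eq_i$ is bounded by the risk of any forecaster. Let $\hat p_i$ be an $\mathcal F_{i-1}$-measurable probability vector, and let $\mathbf e_a$ be the point mass at $a$. Expanding the square gives

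$$
\tfrac12\,\mathbb E\big[\|\mathbf e_{\sigma_i}-\hat p_i\|_2^2\mid\mathcal F_{i-1}\big]=q_i+\tfrac12\|p_i-\hat p_i\|_2^2 . \tag{6}
$$

Theorem 2.3 therefore remains valid if $\mathbb Eq_i$ is replaced by the expected Brier loss $\frac12\mathbb E\|\mathbf e_{\sigma_i}-\hat p_i\|_2^2$ of any autoregressive model, even a misspecified one. Taking $\hat p_i=\mathbf e_{\sigma_{i-1}}$ gives

$$
\mathbb Eq_i\le\mathbb P(\sigma_i\ne\sigma_{i-1}).
$$

For a mask scanned in raster order, the variance term is thus controlled by the frequency of label boundaries.

**Example.** Fix $0<\delta<1/8$, and consider the following stationary binary process. If the last two labels agree, the next one repeats them with probability $1-\delta$. If they differ, the next one is a fair coin.

Then $q(\mu_i)=1/4$ for all $i$, and $\bar q_i=1/4$ for $i\ge3$. Label changes have frequency $\delta/(\delta+1/2)$, so $\mathbb Eq_i\le2\delta$ for $i\ge2$. Couple two copies independently until they agree at two consecutive sites, and identically afterwards. This gives exponential decay of $\bar D$, so $R$ and $\kappa$ are bounded in $n$. Hence

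$$
\limsup_{n\to\infty}\frac{S_{\rm av}}{\min\{S,S_{\rm mar}\}}\le8\delta .
$$

At a fixed confidence level, the radius (4) is asymptotically at most $\sqrt{8\delta}$ times the radius from (1). Marginal variances alone give no asymptotic gain in this example.

## 5 Conclusions and Limitations

The two suprema in (1) play different roles. The supremum on the conditional variance can always be replaced by an expectation, at a worst-case cost of order $R^2\ell\log(n)/n$ in the confidence radius. The supremum on the coupling matrix admits no such replacement.

Applying the results still requires an upper bound on $\bar D$ and, when conditional independence fails, on $d_b$. We do not certify either quantity from data, and we report no experiments. The constant $\kappa$ is shown to be optimal only in worst-case order, so smaller values may be available for particular fields.

## References

- R. Adamczak and I. Kavvadias. Matrix concentration inequalities for dependent binary random variables. arXiv:2504.08138, 2025.
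- C. Bordenave and G. L. Torrisi. Large deviations of Poisson cluster processes. *Stochastic Models* 23, 2007.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- J.-R. Chazottes, P. Collet, C. Külske and F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields* 137, 2007.
- M. Dwass. The total progeny in a branching process and a related random walk. *J. Appl. Probab.* 6, 1969.
- D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
- C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
- C. Gupta and A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*, 2021.
- A. Joulin and Y. Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. *Ann. Probab.* 38, 2010.
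- T. Kaufman, R. Kyng and F. Soldá. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. *SODA*, 2022.
- A. Kontorovich and M. Raginsky. Concentration of measure without independence: a unified approach via the martingale method. In *Convexity and Concentration*, Springer, 2017.
- L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.* 36, 2008.
- N. Merhav and M. Feder. Universal prediction. *IEEE Trans. Inform. Theory* 44, 1998.
- Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256, 2009.
- D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20, 2015.
- Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* 62, 2016.
- P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab.* 28, 2000.
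- B. Viti and M. Holler. Finite-sample calibration guarantees for binary segmentation. arXiv:2611.09120, 2026.
- A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Trans. Inform. Theory* 68, 2022.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Put $w=\mathbb EU+\gamma t$. If $w=0$, then every $q_i$ vanishes and $\sigma$ is deterministic, so the claim holds. Otherwise set

$$
\theta=\frac1R\log\Big(1+\frac{Rt}w\Big),\qquad \tau=\frac{\phi(\theta R)}{R^2},\qquad \lambda=\theta-\gamma\tau .
$$

Then

$$
\lambda t-\tau\,\mathbb EU=\theta t-\tau w=I_R(w,t)>0. \tag{7}
$$

In particular, $\lambda>0$. The function $f=\lambda G+\tau U$ therefore satisfies $\Delta_i(f)\le(\lambda+\tau\gamma)R_i=\theta R_i$.

Let $V_i=\mathbb E[f\mid\mathcal F_i]-\mathbb E[f\mid\mathcal F_{i-1}]$. Given the past, write $y_a$ for the value of $\mathbb E[f\mid\mathcal F_i]$ when $\sigma_i=a$. On the support of $p_i$, these values differ by at most $\theta R_i$. Hence $|V_i|\le\theta R$, and

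$$
\mathbb E[V_i^2\mid\mathcal F_{i-1}]=\frac12\sum_{a\ne a'}p_i(a)p_i(a')(y_a-y_{a'})^2\le\theta^2R_i^2q_i .
$$

Since $\phi(x)/x^2$ is increasing on $\mathbb R$,

$$
\mathbb E[e^{V_i}\mid\mathcal F_{i-1}]\le1+\frac{\phi(\theta R)}{\theta^2R^2}\,\theta^2R_i^2q_i\le\exp(\tau R_i^2q_i).
$$

Each $q_i$ is $\mathcal F_{i-1}$-measurable, so successive conditioning gives

$$
\mathbb E\exp\Big(f-\mathbb Ef-\tau\sum_iR_i^2q_i\Big)\le1 .
$$

Because $U\ge\sum_iR_i^2q_i$, the exponent is at least $\lambda(G-\mathbb EG)-\tau\mathbb EU$. Thus $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\tau\mathbb EU}$. Markov's inequality and (7) complete the proof. ∎

### A.2 Proof of Lemma 2.2

Identify $A$ with $\mathbb Z/k\mathbb Z$, and let $Z=X'-X$ be the entire vector of differences. Define

$$
r_j=\operatorname{Law}(X_j\mid X_{<j}),\qquad \tilde r_j=\operatorname{Law}(X_j\mid X_{<j},Z),\qquad \tilde{\mathcal Q}=\sum_jw_j\,\mathbb Eq(\tilde r_j).
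$$

Since $r_j=\mathbb E[\tilde r_j\mid X_{<j}]$,

$$
\mathbb Eq(r_j)-\mathbb Eq(\tilde r_j)=\tfrac12\,\mathbb E\|\tilde r_j-r_j\|_2^2 .
$$

A vector $y$ whose entries sum to zero satisfies $\|y\|_2^2\le\|y\|_\infty\|y\|_1\le\frac12\|y\|_1^2$. Pinsker's inequality therefore gives

$$
\mathbb E\|\tilde r_j-r_j\|_2^2\le\mathbb E\,\mathrm{KL}(\tilde r_j\,\|\,r_j)=\operatorname{Ent}(X_j\mid X_{<j})-\operatorname{Ent}(X_j\mid X_{<j},Z).
$$

By the chain rule, the right-hand sides sum to the mutual information of $X$ and $Z$. This is at most $\operatorname{Ent}(Z)\le\sum_j\operatorname{Ent}(Z_j)\le\sum_jF(d_j)$. Consequently,

$$
\tilde{\mathcal Q}\le\mathcal Q(X)\le\tilde{\mathcal Q}+\frac w2\sum_jF(d_j). \tag{8}
$$

The pairs $(X_{<j},Z)$ and $(X'_{<j},Z)$ generate the same sigma-field. Given this sigma-field, $X'_j$ is a known translate of $X_j$, and $q$ is invariant under permutations of $A$. Repeating the construction with $X'$ therefore produces the same number $\tilde{\mathcal Q}$. So $\mathcal Q(X')$ also lies in the interval (8), which proves the lemma. ∎

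### A.3 Proof of Theorem 2.3, and of (2) and (4)

Let $G=ng$. For each admissible triple, the chosen coupling gives

$$
\big|\mathbb E[G\mid ua]-\mathbb E[G\mid ua']\big|\le\sum_{j\ge i}\mathbb P(X_j\ne X'_j)\le R_i .
$$

Thus $\Delta_i(G)\le R_i$. We apply Lemma 2.1 with $t=n\varepsilon$ and three choices of $U$.

*Worst-case variances.* Take the constant $U=n^2S$ and $\gamma=0$.

*Averaged variances.* Take $U=\sum_jR_j^2q_j$, so that $\mathbb EU=n^2S_{\rm av}$. Fix an admissible triple at site $i$. The terms with $j\le i$ depend only on $u$, so they cancel in $\mathbb E[U\mid ua]-\mathbb E[U\mid ua']$. The remaining difference is $\mathcal Q(X_{>i})-\mathcal Q(X'_{>i})$, with weights $R_j^2\le R^2$. Lemma 2.2 gives

$$
\Delta_i(U)\le\frac{R^2}2\sum_{j>i}F(\bar D_{ij})\le\kappa R_i .
$$

We may therefore take $\gamma=\kappa$.

*Marginal variances.* Let

$$
\psi_j(a)=\tfrac12\|\mathbf e_a-\mu_j\|_2^2=\tfrac12(1+\|\mu_j\|_2^2)-\mu_j(a),\qquad U=\sum_jR_j^2\,\mathbb E[\psi_j(\sigma_j)\mid\mathcal F_{j-1}].
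$$

By (6), $U\ge\sum_jR_j^2q_j$. Also $\mathbb E\psi_j(\sigma_j)=q(\mu_j)$, so $\mathbb EU=n^2S_{\rm mar}$. The terms with $j\le i$ again cancel. For $j>i$, the conditional expectation of the $j$-th term given $\mathcal F_i$ is $R_j^2\mathbb E[\psi_j(\sigma_j)\mid\mathcal F_i]$. Since $\psi_j$ has oscillation at most one,

$$
\Delta_i(U)\le R^2(R_i-1)\le R(R-1)R_i,
$$

where the last step uses $R_i\le R$. We may therefore take $\gamma=R(R-1)$.

The best of the three bounds is the first inequality in (3). Replacing $g$ by $-g$ gives the lower tail. For additive $g$, the first and third choices compare only expectations of single-site functions, which proves the remark after the theorem.

For the second inequality in (3), use $\phi(x)\le x^2/(2(1-x/3))$ on $[0,3)$. Taking Legendre transforms gives $\zeta(x)\ge9\eta(x/3)$ (Boucheron et al., 2013, Section 2.4), which is the required comparison.

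*Proof of (4).* The first entry follows from $\eta^{-1}(y)=y+\sqrt{2y}$. For the others, suppose that $S_\varepsilon\le S'+\gamma\varepsilon/n$. Since $\eta(x)\ge x^2/(2+2x)$, each tail has probability at most

$$
\exp\Big(-\frac{\varepsilon^2}{2S'+2(\gamma+R/3)\varepsilon/n}\Big).
$$

This is at most $e^{-\ell}$ when $\varepsilon\ge\sqrt{2S'\ell}+2(\gamma+R/3)\ell/n$. For the third entry, use $R(R-1)+R/3\le R^2$.

*Proof of (2).* We have $F(d)\le d\log(e(k-1)/d)$ on $(0,1]$. For $d\le1-1/k$ this follows from $-(1-d)\log(1-d)\le d$. It extends to larger $d$ because the right-hand side is increasing.

Add the nonnegative diagonal term, and apply Jensen's inequality with weights $\bar D_{ij}/R_i$ over the nonzero entries:

$$
\frac1{R_i}\sum_{j>i}F(\bar D_{ij})\le\log(e(k-1))+2\sum_{j\ge i}\frac{\bar D_{ij}}{R_i}\log\bar D_{ij}^{-1/2}\le\log\big(e(k-1)W\big).
$$

By Cauchy–Schwarz and $R_i\ge1$, $W$ is at most the largest number of nonzero entries in a row. ∎

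### A.4 Proof of Theorem 2.4

The upper bound follows from Theorem 2.3, the monotonicity of $I$, and the identity $I_R(sw,st)=sI_R(w,t)$.

For the lower bound we approximate a Poisson branching process. The same rate function occurs for Hawkes processes (Bordenave and Torrisi, 2007).

Put $\rho=1-1/R_*$ and $\nu=sv/R_*^3$. For $N>\nu$, arrange $N^2$ bits in $N$ consecutive generations of size $N$. The first generation is i.i.d. Bernoulli$(\nu/N)$. Given the preceding generations, each later one is i.i.d. Bernoulli$(\rho Z/N)$, where $Z$ is the number of ones in the generation just before it.

Couple two continuations by using the same uniform variable at each site. This coupling is monotone. Changing one bit has no effect on the rest of its generation. A given site $l$ generations later differs with probability $\rho^l/N$, whatever the past. Hence

$$
R\le\sum_{l\ge0}\rho^l=R_*,\qquad \mathbb EG\le\nu R_*,\qquad n^2S_{\rm mar}\le R_*^2\,\mathbb EG\le sv .
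$$

Let $m=\lceil\nu R_*+st\rceil$. Then $P_s\ge\mathbb P(G=m)$ for every $N$.

For $N>m$, the event $\{G=m\}$ corresponds to a fixed finite set of sequences of generation counts. As $N\to\infty$, its probability therefore converges to that of total progeny $m$ in a branching process with Poisson$(\nu)$ ancestors and Poisson$(\rho)$ offspring. Given $j$ ancestors, this probability is $\frac jm\mathbb P(\mathrm{Poisson}(\rho m)=m-j)$ (Dwass, 1969). Writing $\Lambda=\nu+\rho m$, we obtain

$$
P_s\ge\sum_{j=1}^m\frac{e^{-\nu}\nu^j}{j!}\,\frac jm\,\frac{e^{-\rho m}(\rho m)^{m-j}}{(m-j)!}
=\frac\nu\Lambda\,\frac{\Lambda^me^{-\Lambda}}{m!}
\ge\frac{\nu}{e\Lambda\sqrt m}\exp\Big(-\Lambda\,\zeta\Big(\frac{m-\Lambda}\Lambda\Big)\Big).
$$

The last step uses $m!\le e\sqrt m\,(m/e)^m$.

Put $t_s=m-\nu R_*\in[st,st+1)$. Then

$$
m-\Lambda=t_s/R_*,\qquad R_*^2\Lambda=sv+R_*(R_*-1)t_s .
$$

The exponential factor is therefore $\exp\big(-I_{R_*}(sv+R_*(R_*-1)t_s,\ t_s)\big)$, and the prefactor has order $s^{-1/2}$. Taking logarithms and dividing by $s$ proves the theorem. ∎

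### A.5 Proof of Theorem 2.5(a)

We construct bits that are usually determined by the past. Hiding one earlier symbol makes $L$ of them unpredictable, where $L$ will be of order $\log n$. On a rare event, the fluctuations of these bits are then amplified.

Let $\bar\Phi$ be the standard Gaussian tail function. Fix an absolute constant $s_0\ge2$ such that

$$
\tfrac12\bar\Phi(3s)\bar\Phi(2s)>2e^{-7s^2},\qquad \tfrac12\bar\Phi(2s)>2e^{-3s^2}\qquad(s\ge s_0). \tag{9}
$$

We also use the following consequence of Chebyshev's inequality:

$$
\mathbb P\big(O\ge\tfrac34\mathbb EO\big)\ge\tfrac12\quad\text{if $O$ is binomial and }\mathbb EO\ge32. \tag{10}
$$

Set $s=\max\{s_0,\sqrt{532K}\}$. For integers $M\ge s$ and $L\ge1$, put $J=M^2L$ and $m=JL=M^2L^2$.

**Construction.** The process has four consecutive parts.

1. *Drivers.* These are $m$ independent fair bits. Let $T=m^{-1/2}\sum_{i\le m}(2\sigma_i-1)$. Let $\chi_1$ and $\chi_2$ be $T/s-1$ and $T/s-2$, each clipped to $[0,1]$. Note that $\chi_1<1$ implies $\chi_2=0$.

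2. *Switches.* Given the drivers, $\omega_1,\dots,\omega_J$ are i.i.d. Bernoulli$(\chi_1)$.

3. *Blocks.* For each $j\le J$, draw fresh independent uniform keys $\xi_1,\dots,\xi_L\in\mathbb F_2^L$. Define the *check bit* $z_l$ as the $l$-th coordinate of $\xi_1+\dots+\xi_l$. Let $[\xi]$ be the string of length $2^L$ with a single one, in position $\xi$. Block $j$ is
$$
[\xi_1],\,z_1,\,[\xi_2],\,z_2,\,\dots,\,[\xi_L],\,z_L,
$$
except that $[\xi_1]$ is replaced by zeros when $\omega_j=1$. Let $T'=m^{-1/2}\sum(2z-1)$, summed over all $m$ check bits.

4. *Outputs.* Given the preceding parts, these are $Mm$ i.i.d. bits with success probability $\chi_2T'_+/\sqrt m$. Let $O$ be their sum.

Within a block, the map $(\xi_1,\dots,\xi_L)\mapsto(\xi_2,\dots,\xi_L,z_1,\dots,z_L)$ is a bijection. Its output variables are therefore independent and uniform. In particular, $T'$ has the law of $T$ and is independent of the drivers and switches. Since $\mathbb ET'_+\le1/2$,

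$$
\mathbb EO\le M\sqrt m/2\le m/2 .
$$

**Row sums.** All entrywise bounds below are uniform in the past.

*A driver.* Use the same remaining drivers, the same keys, and the same uniform variables for switches and outputs. Both $\chi_1$ and $\chi_2$ change by at most $\delta=2/(s\sqrt m)$. The disagreement probability is at most $\delta$ at a switch, $\delta2^{-L}$ at a site of a first key string, and $\delta/(2\sqrt m)$ at an output. It is zero elsewhere. Thus

$$
R_i\le1+2J\delta+\tfrac12M\sqrt m\,\delta=1+5M/s .
$$

*A switch.* Both values are possible only if $\chi_1<1$, and then all outputs vanish. Keep the other switches and all keys unchanged. Only one key string can differ, with probability $2^{-L}$ at each of its sites. Thus $R_i\le2$.

*A site of $[\xi_l]$ in block $j$.* Suppose that both values are possible and that $r\ge1$ sites of this string remain. In one copy the key is at the current position. In the other it is uniform over the remaining positions, so each of these differs with probability $1/r$.

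If $\omega_j=1$, then $l\ge2$. By the bijection above, everything outside this string can be kept unchanged.

If $\omega_j=0$, then $\chi_1<1$ and the outputs vanish. Denote the two keys by $\xi_l$ and $\xi'_l$. When $l<L$, set

$$
\xi'_{l+1}=\xi_{l+1}+\xi_l+\xi'_l .
$$

This key is uniform and independent of $\xi'_l$. Keep all other keys unchanged. The partial sums agree from index $l+1$ onward, so outside the current string only $z_l$ and $[\xi_{l+1}]$ can differ. Each site of $[\xi_{l+1}]$ differs with probability at most $2\cdot2^{-L}$. Together the two cases give $R_i\le5$.

*A check bit in block $j$.* If $\omega_j=0$, it is determined by the past. If $\omega_j=1$, it can be flipped without changing any other bit in the first three parts. The output probability then changes by at most $2/m$. Thus $R_i\le1+2M$.

*An output.* Here $R_i=1$.

Altogether, $R\le6M$.

**The variance term.** At a check bit,

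$$
\mathbb Eq_i=\tfrac14\mathbb P(\omega_j=1)\le\tfrac14\mathbb P(T>s)\le\frac1{4s^2}.
$$

At key sites and outputs, use $\mathbb Eq_i\le\mathbb P(\sigma_i=1)$. The key strings contain at most $m$ ones. Summing over drivers, switches, key sites, check bits and outputs, and using $M\ge s$, gives

$$
v:=\sum_i\mathbb E[q_i]R_i^2\le\frac{9mM^2}{s^2}+m+25m+\frac{9mM^2}{4s^2}+\frac m2\le\frac{38mM^2}{s^2}.
$$

By the choice of $s$, we have $Kv\le mM^2/14$.

**The deviation.** The switches and key strings together contain exactly $m$ ones. Therefore

$$
G-\mathbb EG=\tfrac12\sqrt m\,(T+T')+O-\mathbb EO .
$$

On $\{T\ge3s,\ T'\ge2s\}$, the conditional mean of $O$ is at least $2sM\sqrt m$. By (10), for large $M$, with conditional probability at least $1/2$,

$$
G-\mathbb EG\ge\tfrac32sM\sqrt m-\tfrac12M\sqrt m\ge t:=sM\sqrt m .
$$

The central limit theorem and (9) now give $\mathbb P(G-\mathbb EG\ge t)>2e^{-7s^2}$ once $M$ exceeds a constant depending only on $K$.

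If $\gamma\le M^2L/(14s)$, then

$$
Kv+\gamma t\le\frac{mM^2}7=\frac{t^2}{7s^2}.
$$

Hence (5) fails at $\varepsilon=t/n$. Appending deterministic zeros changes none of $G$, $R$ and $v$.

**Choice of parameters.** Take $M=\lfloor R_*/6\rfloor$ and $L=\lfloor\frac14\log_2n\rfloor$. Since $n\ge R_*^6$ and $L^2\le2\cdot2^L$, the length of the construction is at most

$$
m(2^L+3+M)\le3M^3L^22^L\le\frac{\sqrt n}{72}\cdot2\sqrt n\le n .
$$

Pad it to length $n$. For $R_*\ge R_0(K)$, we have $M^2L/(14s)\ge c_0K^{-1/2}R_*^2\log n$ with an absolute constant $c_0>0$. ∎

### A.6 Proof of Theorem 2.5(b)

Let $s=\max\{s_0,\sqrt{840K}\}$ and $n=2m$, with $m\ge s^4$. Take $m$ fair drivers, and define $T$ as above. Follow them by $m$ conditionally independent outputs with success probability

$$
\frac{s}{\sqrt m}\min\{(T-s)_+,\,s\}.
$$

Couple by using common remaining drivers and common uniform variables. Changing a driver changes the success probability by at most $2s/m$. It causes no change unless the larger of the two values of $T$ exceeds $s$, in which case both exceed $s/2$. Thus $R\le1+2s$, and at a driver

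$$
R_i^\sigma\le1+2s\,\mathbb P(T>s/2\mid\mathcal F_{i-1}),\qquad \mathbb E[(R_i^\sigma)^2]\le2+8s^2\,\mathbb P(T>s/2)\le34 .
$$

At an output, $R_i^\sigma=1$. Hence $v:=\sum_i\mathbb E[(R_i^\sigma)^2]\le35m$, and $Kv\le s^2m/24$.

The output sum $O$ has mean at most $s\sqrt m/2$. On $\{T\ge2s\}$, its conditional mean is $s^2\sqrt m$. Put $t=s^2\sqrt m/2$. By (9), (10) and the central limit theorem, for large $m$,

$$
\mathbb P(G-\mathbb EG\ge t)\ge\tfrac12\mathbb P(T\ge2s)>2e^{-3s^2}.
$$

For $\gamma=\sqrt n/17\le\sqrt m/12$, we have $Kv+\gamma t\le s^2m/12=t^2/(3s^2)$. The proposed inequality therefore fails at $\varepsilon=t/n$. ∎

### A.7 Passing to maximal couplings

Any coupling can be made maximal without increasing any of the probabilities $\mathbb P(X_j\ne X'_j)$. To see this, consider the compact set of couplings for which all these probabilities are at most their given values. Choose one with the largest diagonal mass.

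If it is not maximal, there is a configuration $y$ whose diagonal mass is smaller than both of its marginal masses. The coupling then charges pairs $(x,y)$ and $(y,z)$ with $x\ne y$ and $z\ne y$. Move a small equal mass from these two pairs to $(x,z)$ and $(y,y)$. This preserves the marginals and increases the diagonal mass. By the triangle inequality, it increases no disagreement probability. This contradicts the choice of coupling.

The proofs in A.4–A.6 use only upper bounds on disagreement probabilities, so their conclusions also hold with maximal couplings. ∎

### A.8 Proof of Theorem 3.1

Let $\mathcal E$ be generated by the calibration bin patterns. Fix a bin $b$ and a nonempty proper subset $C\subset A$.

Given $\mathcal E$, and provided $N_b>0$, the function $\hat\pi_b(C)$ satisfies the hypothesis of Theorem 2.3 with $n=N_b$. Hence, outside an event of probability at most $e^{-\ell}$,

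$$
\hat\pi_b(C)-\mathbb E[\hat\pi_b(C)\mid\mathcal E]\le\varepsilon_b(\ell).
$$

Independence of the images gives

$$
N_b\big(\mathbb E[\hat\pi_b(C)\mid\mathcal E]-\pi_b(C)\big)=\sum_{i=1}^N\ \sum_{x\in\Omega_b(X^{(i)})}\Big(\mathbb P\big(Y_x^{(i)}\in C\mid\mathcal P(X^{(i)})\big)-\pi_b(C)\Big).
$$

The $N$ inner sums are independent and lie in $[-d_b,d_b]$. They have mean zero because

$$
\pi_b(C)\,\mathbb E|\Omega_b(X)|=\mathbb E\sum_{x\in\Omega_b(X)}\mathbf 1\{Y_x\in C\}.
$$

By Hoeffding's inequality, their total exceeds $d_b\sqrt{2N\ell}$ with probability at most $e^{-\ell}$. If $d_b=0$, the total vanishes identically.

Now take a union bound over the $B(2^k-2)$ pairs $(b,C)$. Since $\|\hat\pi_b-\pi_b\|_{\rm TV}=\max_C(\hat\pi_b(C)-\pi_b(C))$, this proves the first assertion with the stated probabilities.

Finally, given $\mathcal D$, the law of $Y_{x_*}$ conditional on $h(X)_{x_*}=r$ is a convex combination of those $\pi_b$ for which $\hat\pi_b=r$. Each of them is within $\max_be_b$ of $r$. Convexity of the total-variation norm gives the second assertion. ∎
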